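# Exact K-Means++ and Constant-Factor K-Means in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bachem, Lucic, Hassani and Krause (2016a) showed that an $O(\log k)$-competitive K-Means solution can be found in time $O(k^3 d\log^2 n\log k)$ when two parameters of the data satisfy $\alpha=O(\log^2 n)$ and $\beta=O(k)$. Under the same hypothesis, we obtain a *constant-factor* solution in expected time $O(k^2d\log^2 n)$. We prove that this time is optimal up to a constant in dimension $d\ge k^{\Omega(1)}$. For general data the time is $O(kd(k+\alpha\beta))$, with no logarithmic factors and no dependence on the aspect ratio. Given a constant-factor upper bound on the diameter, the same time suffices to sample *exactly* from the `k-means++` distribution. For data drawn from a distribution with exponential tails, the constant-factor algorithm needs only time $O(k^2d\log^2k)$. If one pass over the data is allowed, $\alpha$ disappears from both results.

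## 1 Introduction

K-Means clustering asks for $k$ centers that minimize the total squared distance from $n$ points in $\mathbb R^d$ to their nearest centers. The seeding step of `k-means++` (Arthur and Vassilvitskii, 2007) solves it within an expected factor $O(\log k)$ in time $\Theta(nkd)$. Bachem et al. (2016a) showed that this guarantee does not require reading the whole dataset. Their algorithm K-MC² replaces each sampling step by a Markov chain and runs in time $O(\alpha\beta k^2d\log(\beta k))$. Here $\alpha$ measures how far the most remote point lies from the mean, and $\beta$ measures how much better $k$ centers are than one.

Is a cost of $\alpha\beta k^2d$ necessary? It arises from about $\alpha\beta k$ proposals, each of which is compared with $k$ centers. We will see that the number of proposals cannot be reduced by more than the approximation factor. Most of the comparisons, however, can be avoided. Almost every proposal is rejected, one nearby center is enough to justify a rejection, and for most proposals some center is *much* nearer than it needs to be. Such a center is easy to find in any dimension.

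**Our Contributions.** We give a rejection test that never errs and that becomes cheaper as the margin of the rejection grows. It yields exact `k-means++` seeding in expected time $O(kd(k+\alpha\beta))$ (Theorem 1). We then view proposals as balls to be hit by $k$ points and solve the resulting covering problem greedily. This improves the factor $O(\log k)$ to a constant in the same time (Theorem 2). Under the hypothesis of the main theorem of Bachem et al. (2016a), the running time drops by a factor $k\log k$, and a lower bound shows that it cannot drop further (Theorem 3).

## 2 Background & Related Work

**K-Means clustering.** Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$ with mean $\mu$, and let $k\ge2$. Write
$$\mathrm d(x,C)=\min_{c\in C}\|x-c\|,\qquad \phi_C=\sum_{x\in\mathcal X}\mathrm d(x,C)^2,$$
with $\mathrm d(x,\emptyset)=\infty$. Let $\phi^k$ be the minimum of $\phi_C$ over all sets of at most $k$ points, and put $\sigma^2=\phi^1/n$. We assume that the input has $\phi^k>0$. The parameters of Bachem et al. (2016a) are
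$$\alpha=\frac{\max_{x\in\mathcal X}\|x-\mu\|^2}{\sigma^2},\qquad \beta=\frac{\phi^1}{\phi^k}.$$
Note that $\operatorname{diam}(\mathcal X)^2\le4\alpha\sigma^2$. For independent uniform points $x_1,\dots,x_s$ of $\mathcal X$, we also define
$$\alpha_s=\frac{\mathbb E\max_{i\le s}\|x_i-\mu\|^2}{\sigma^2}\le\alpha .$$

We use the real RAM model that is customary for Euclidean hashing. Arithmetic (including floors, square roots and logarithms) and uniform or Gaussian random numbers have unit cost. Dictionary operations take expected constant time.

**k-means++ seeding.** The first center $c_1$ is uniform on $\mathcal X$. Given the current set $C$, the next center is $x$ with probability $\mathrm d(x,C)^2/\phi_C$. This is called $D^2$-sampling. Let $C_i$ be the set after $i$ steps, where the set stops changing if its cost reaches zero. We use two published bounds:
$$\mathbb E\phi_{C_k}\le8(\ln k+2)\phi^k,\qquad \mathbb E\phi_{C_{2k}}\le21\,\phi^k. \tag{1}$$
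The first is due to Arthur and Vassilvitskii (2007). The second is Corollary 1 of Wei (2016), whose constant for $2k$ centers is $8(1+\frac{1+\sqrt5}2)<21$.

**Related work.** Table 1 lists the closest results. The successors of K-MC² remove $\alpha$ by spending one pass on a better proposal distribution. Bachem et al. (2016b) do this for Markov chains, and Shah, Agrawal and Jaiswal (2025) do it for exact rejection sampling. Both still compare each proposal with every center. Cohen-Addad et al. (2020) and Shah, Agrawal and Jaiswal (2026) combine rejection sampling with approximate nearest neighbor search. That combination is the closest antecedent of our sampler, but it changes the sampling distribution and trades approximation for speed. It can be faster than our one-pass algorithms when $\beta$ is much smaller than $k$.

*Table 1: Time needed for a multiplicative guarantee. In the fourth row, $\varrho<1$ is a parameter and $\eta$ is an aspect ratio.*

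| Method | Time | Guarantee |
|---|---|---|
| Bachem et al. (2016a) | $O(\alpha\beta k^2d\log\beta k)$ | $O(\log k)$ |
| Bachem et al. (2016b) | $O(nd+\beta k^2d\log\beta k)$ | $O(\log k)$ |
| Shah et al. (2025) | $\tilde O(nd+\beta k^2d)$ | exact `k-means++` |
| Shah et al. (2026) | $O(nd+\varrho^{-1}\beta d(k\log\eta)^{1+\varrho})$ | $O(\varrho^{-2}\log k)$ |
| **This paper, no pass** | $O(\alpha\beta kd+k^2d)$ | exact `k-means++` (given a diameter bound), or $O(1)$ |
| **This paper, one pass** | $O(nd+\beta kd+k^2d)$ | exact `k-means++`, or $O(1)$ |

Clustering a uniform sample has been analyzed with an additive error depending on the diameter (Czumaj and Sohler, 2007), and under balance or separation assumptions (Huang, Jiang and Lou, 2023; Carmel and Krauthgamer, 2026). There are also near-linear-time coresets (Draganov, Saulpic and Schwiegelshohn, 2024) and almost-linear-time constant-factor algorithms (Dupré la Tour and Saulpic, 2024; Jiang et al., 2025). Running these on a uniform sample is a natural alternative route to a constant factor. It carries their polylogarithmic or polynomial overheads, which we must avoid to meet the lower bound, and it does not reproduce the `k-means++` distribution.

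## 3 Exact $D^2$-sampling

**Random balls.** Fix a function $u:\mathcal X\to(0,\infty)$, and put $W=\sum_xu(x)$ and $\omega=\max u/\min u$. A *random ball* $(x,r)$ has center $x$ with probability $u(x)/W$ and radius $r=\sqrt{\xi u(x)}$, where $\xi$ is independent and uniform on $(0,1]$. The ball *misses* $C$ if $\mathrm d(x,C)>r$. Otherwise, any $c\in C$ with $\|x-c\|\le r$ is a *witness*. For $\lambda\ge1$,
$$p_\lambda(C):=\mathbb P[\mathrm d(x,C)>\lambda r]=\frac1{\lambda^2W}\sum_{x\in\mathcal X}\min\{\mathrm d(x,C)^2,\lambda^2u(x)\}. \tag{2}$$
In particular, the probability $p(C):=p_1(C)$ of a miss is at most $\phi_C/W$.

Call $u$ an *envelope* if $u(x)\ge\|x-c_1\|^2$ for all $x$. If $u$ is an envelope and $c_1\in C$, then $p(C)=\phi_C/W$. Moreover, conditioned on a miss, $x$ has exactly the $D^2$-distribution. This is ordinary rejection sampling in geometric language. We use two envelopes.

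* The *flat envelope* is $u\equiv R^2$, where $R\ge\operatorname{diam}(\mathcal X)$. It needs only uniform samples, and it has $W=nR^2$ and $\omega=1$.
* The *one-pass envelope* is $u(x)=\|x-c_1\|^2+\|x-\mu\|^2+\sigma^2$, a variant of the proposals of Bachem et al. (2016b) and Shah et al. (2025). After $O(nd)$ preprocessing, which we count as one pass, an alias table samples from it in constant time. It has $\omega\le6n$. Since $\mathbb E\phi_{\{c_1\}}=2\phi^1$, it also has $\mathbb EW=4\phi^1$.

**Finding a witness.** For each scale $j\in\mathbb Z$, take an independent hash function of the type introduced by Datar et al. (2004):
$$h_j(x)=\big(\lfloor 2^{-j}\langle g_{j,i},x\rangle+\theta_{j,i}\rfloor\big)_{i=1,2,3}.$$
The $g_{j,i}$ are standard Gaussian vectors and the $\theta_{j,i}$ are uniform on $[0,1)$. Table $j$ stores the centers by their value under $h_j$. It is created on first use, and missing centers are inserted whenever it is consulted. Let $K$ be an upper bound on the number of centers.

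> **TEST**$(x,r,C)$
> 1. Put $J=\lfloor\log_2r\rfloor$ and $H=\lceil\log_8K\rceil$.
> 2. For $j=J-H,\dots,J$, scan the centers $c$ with $h_j(c)=h_j(x)$. Return as soon as one is a witness.
> 3. Scan all of $C$. Return a witness if there is one, and "miss" otherwise.

The last step makes the answer correct for every choice of hash functions.

**Lemma 1.** *For fixed $x$, $r$ and $C$ with $1\le|C|\le K$, the expected time of TEST, excluding the creation and updating of tables, is*
$$O\big(d+Kd\min\{1,\mathrm d(x,C)/r\}^3\big).$$

The exponent explains why we use three projections. Balls with $r\le t\,\mathrm d(x,C)$ are at most $t^2$ times as frequent as misses, whereas their extra cost decays like $t^{-3}$. All of the extra cost can therefore be charged to the misses.

**Lemma 2.** *Fix any positive $u$. Suppose a procedure draws independent random balls one at a time and tests each against a growing nonempty set of at most $K$ centers. Suppose its decisions to add a center or to stop depend only on the balls drawn so far. If it draws $\tau\ge1$ balls, of which $M$ miss, then the expected total time of the tests, including all work on tables, is*
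$$O\big(d\,(\mathbb E\tau+K\,\mathbb EM+K^2+K\log\omega)\big).$$

Both lemmas are proved in Section A of the Appendix.

## 4 Exact K-Means++ using BALL-SEED

> **Algorithm 1: BALL-SEED**$(\mathcal X,K)$
> 1. Draw $c_1$ uniformly, set $C=\{c_1\}$ and fix the envelope $u$.
> 2. While $|C|<K$, draw a random ball $(x,r)$ and add $x$ to $C$ if TEST reports a miss.
> 3. Return $C$.

**Theorem 1.** *Algorithm 1 with $K=k$ has the following implementations, none of which needs to know $\beta$.*

*(a) Given $R\ge\operatorname{diam}(\mathcal X)$, it samples exactly from the `k-means++` distribution in expected time $O(kd(k+nR^2/\phi^k))$. This is $O(kd(k+\alpha\beta))$ if $R=O(\operatorname{diam}(\mathcal X))$.*

*(b) Given only a number $a\ge\alpha$ and $0<\epsilon<1$, it samples within total variation distance $\epsilon$ of that distribution in expected time $O(kd(k+a\beta)+ad\log\frac1\epsilon)$.*

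*(c) Given no information about the data, it samples exactly in expected time $O(nd+kd(k+\beta))$.*

Section B contains the proof. In (a) and (c), every distributional guarantee for `k-means++` carries over unchanged, including the first bound in (1).

## 5 From $O(\log k)$ to a Constant

By (1), oversampling gives a set $S$ of $O(k)$ centers with cost $O(\phi^k)$. The usual way to reduce it to $k$ centers is to weight each center by the size of its cell (Aggarwal, Deshpande and Kannan, 2009). Finding the nearest center of every sampled point would cost the factor $k$ that we have just saved, so we work with the balls directly.

**Covering balls.** By (2), a good solution is one that hits most random balls after they have been enlarged by a constant factor. Finding one is an instance of *priority $k$-center with outliers*. Bajpai et al. (2021) give a 9-approximation for that problem by linear programming and path packing. We need a much faster algorithm and can accept a larger constant. From now on, $\lambda=88$.

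**Lemma 3.** *Let $S$ be a nonempty set of at most $K$ points. Let $\mathcal B$ be a family of balls, each given with a witness in $S$, whose radii lie in $[r_{\min},r_{\max}]$. A deterministic procedure COVER returns a nonempty $C\subseteq S$ with $|C|\le k$ such that, for every $C^*\subset\mathbb R^d$ with $|C^*|\le k$,*
$$\#\{(x,r)\in\mathcal B:\mathrm d(x,C)>\lambda r\}\le\#\{(x,r)\in\mathcal B:\mathrm d(x,C^*)>r\}.$$
*Its running time is $O(|\mathcal B|+K^2d+K\log(r_{\max}/r_{\min}))$.*

COVER is given in Section C.1. It combines the paths through radius classes of Bajpai et al. (2021), the greedy charging of Charikar et al. (2001), and the descent through scales of Mettu and Plaxton (2003).

> **Algorithm 2: BALL-COVER**$(\mathcal X,k,m)$
> 1. Run Algorithm 1 with $K=3k+1$, but stop after at most $N=mk$ balls. Let $S$ be the centers found and $\tau$ the number of balls drawn.
> 2. Draw $\tau$ new balls and test them against $S$. Let $\mathcal B$ consist of those that have a witness.
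> 3. Return COVER$(S,\mathcal B,k)$.

The duration $\tau$ of the first step calibrates the second. It is small enough that only $O(k)$ new balls are expected to miss $S$, so the tests are cheap. It is also large enough to control all $2^{O(k)}$ subsets of $S$ at once.

**Solution quality.** We run Algorithm 2 with a flat envelope on the part of $\mathcal X$ that lies within the radius of a preliminary sample (Section C.3). This gives our main result.

**Theorem 2.** *There is an absolute constant $A$ and an algorithm that, given $k$, an integer $m\ge1$ and uniform samples from any dataset $\mathcal X$, returns a set $C$ of at most $k$ centers with*
$$\mathbb E\phi_C\le A\Big(\phi^k+\frac{\alpha_{mk}}m\,\phi^1\Big)$$
*in expected time $O(kd(k+m))$. With $O(nd)$ additional preprocessing time, the same holds with $\alpha_{mk}$ replaced by $1$.*

As with the chain length of K-MC², assumptions on the data enter only through the choice of $m$.

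**Corollary 1.** *A solution of expected cost $O(\phi^k)$ can be found, without a pass over the data, in the following expected times.*

*(i) $O(kd(k+ab))$, given bounds $a\ge\alpha$ and $b\ge\beta$. If $\alpha=O(\log^2n)$ and $\beta=O(k)$, this is $O(k^2d\log^2n)$.*

*(ii) $O(k^2d\log^2k)$, if $\beta=O(k)$ and $\mathcal X$ is drawn i.i.d. from a fixed distribution $F$ with positive variance and exponential tails. This holds almost surely for all large $n$, with constants depending on $F$.*

*(iii) $O\big(k^2d+d(\kappa bk)^{q/(q-2)}\big)$, given $q>2$, $b\ge\beta$ and $\kappa\ge\sigma^{-2}\big(\frac1n\sum_x\|x-\mu\|^q\big)^{2/q}$.*

Part (i) has the hypothesis of Theorem 2 of Bachem et al. (2016a). Part (ii) uses the tail assumption from which they derive $\alpha=O(\log^2n)$, and shows that no dependence on $n$ is needed under it. Part (iii) covers polynomial tails, which that assumption excludes.

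## 6 Optimality

Regard the input as an $n\times d$ matrix, and charge an algorithm only for the entries that it reads. It may choose them adaptively.

**Theorem 3.** *Let $k\ge3$, $\rho\ge1$, $a\ge2$ and $b\ge20\rho$, and let $n\ge kab$ be a multiple of $4k$. Suppose that the integers $s\ge1$ and $D=\lfloor(d-1)/s\rfloor$ satisfy $(D/4)^{s/2}\ge4k$. Consider a randomized algorithm that returns at most $k$ centers with $\mathbb E\phi_C\le\rho\phi^k$ on every dataset of $n$ points in $\mathbb R^d$ with $\alpha\le16a$ and $\beta\le24b$. On some such dataset, the expected number of entries it reads is at least*
$$\frac{(k-2)\,abD}{640\rho}.$$

The proof, in Section D, develops the familiar example of a small remote cluster, which also appears in Section 5 of Bachem et al. (2016a).

If $d\ge k^\delta$ for a fixed $\delta>0$ and $k$ is large, we may take $s=\lceil4/\delta\rceil$, and the bound is $\Omega(abkd/\rho)$. In these dimensions, Corollary 1(i) is thus optimal among constant-factor algorithms whenever $ab=\Omega(k)$ and the theorem applies. In particular, for $\alpha=O(\log^2n)$, $\beta=O(k)$ and $n\ge k^2\log^2n$, the complexity of constant-factor K-Means is
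$$\Theta(k^2d\log^2n).$$
The hard datasets vary with $n$ and are not samples from a fixed distribution, so there is no conflict with Corollary 1(ii).

## 7 Conclusion

In the regime for which K-MC² was designed, we have reduced the approximation factor to a constant and determined the optimal running time in high dimension. The same technique samples exactly from `k-means++`.

Several limitations remain. Our time bounds hold in expectation and use Euclidean geometry. We have not shown that the term $k^2d$ is needed when $\alpha\beta\ll k$, and the lower bound does not cover fixed dimension. Finally, the proof gives only $A\le5\cdot10^6$, and we report no experiments. Theorem 2 is therefore an asymptotic improvement, while Theorem 1 keeps the approximation constant of `k-means++`.

## A Analysis of the Test

### A.1 Proof of Lemma 1

Let $\|x-y\|=t>0$ and let $G$ be a standard normal variable. One coordinate of $h_j$ separates $x$ and $y$ with probability $\mathbb E\min\{1,2^{-j}t|G|\}\le2^{-j}t$. It can agree on them only if $2^{-j}t|G|<1$, and the density of $|G|$ is less than $1$. Hence
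$$\mathbb P[h_j(x)\ne h_j(y)]\le\frac{3t}{2^j},\qquad\mathbb P[h_j(x)=h_j(y)]\le\Big(\frac{2^j}t\Big)^3. \tag{3}$$

Call the scan of table $j$ *stage $j$*, and call the final scan stage $J+1$. Put $b_j=K8^{j-J}$, so that $\frac18<b_{J-H}\le1$. Apart from at most one witness, a stage $j\le J$ examines only centers farther than $r\ge2^J$ from $x$. By (3), the expected number of those in the bucket of $x$ is at most $b_j$. The final stage examines at most $K\le b_{J+1}$ centers. Whether stage $j$ is reached depends only on the functions $h_i$ with $i<j$. The expected time is therefore $O(d\Sigma)$, where
$$\Sigma=\sum_{j=J-H}^{J+1}b_j\,\mathbb P[\text{stage }j\text{ is reached}].$$
In all cases $\Sigma=O(K)$.

Let $\delta=\mathrm d(x,C)$, and let $j_0$ be the least integer $j\ge J-H$ with $2^j\ge48\delta$. If $j_0>J$, then $r<96\delta$ and the bound $O(K)$ suffices.

Otherwise, the nearest center is a witness. By (3), each stage $j$ with $j_0\le j\le J$ fails to find a witness with probability at most $1/16$, independently of the other stages. Thus
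$$\Sigma\le b_{j_0}\Big(\sum_{i\ge1}8^{-i}+\sum_{i\ge0}8^i16^{-i}\Big)\le3b_{j_0}.$$
If $j_0=J-H$, then $b_{j_0}\le1$. If not, then $2^{j_0}<96\delta$. Since $2^J>r/2$, this gives $b_{j_0}\le K(192\delta/r)^3$. ∎

### A.2 Proof of Lemma 2

Fix $C$ and $x$, and put $v=\mathrm d(x,C)^2/u(x)$. If $0<v<1$, then
$$\mathbb E_\xi\min\{1,\mathrm d(x,C)/r\}^3=v+\int_v^1(v/\xi)^{3/2}\,d\xi\le3v.$$
For every $v\ge0$, the left side is thus at most $3\min\{1,v\}$. Averaging over $x$ bounds it by $3p(C)$.

The balls and the center sets are independent of the hash functions, so Lemma 1 applies to every test. Let $C^{(i)}$ be the center set before ball $i$. Both $C^{(i)}$ and the event $\{\tau\ge i\}$ are determined by the earlier balls. Excluding work on tables, the expected time is therefore $O(d)$ times
$$\sum_{i\ge1}\mathbb E\big[\mathbf 1_{\tau\ge i}\,(1+3Kp(C^{(i)}))\big]=\mathbb E\tau+3K\,\mathbb EM.$$

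Each table that is ever consulted costs $O(Kd)$ in total. Their number is at most $H+2+\log_2(r_{\max}/r_{\min})$, where the extremes are over all balls drawn. Let $\xi_{\min}$ be the least value of $\xi$ drawn. Then $(r_{\max}/r_{\min})^2\le\omega/\xi_{\min}$, and
$$\mathbb P[\xi_{\min}\le t]\le\sum_it\,\mathbb P[\tau\ge i]=t\,\mathbb E\tau.$$
Integrating gives $\mathbb E\ln(1/\xi_{\min})\le1+\ln\mathbb E\tau\le1+\ln K+\mathbb E\tau/K$. Consequently,
$$K\,\mathbb E\log(r_{\max}/r_{\min})=O(\mathbb E\tau+K^2+K\log\omega), \tag{4}$$
which bounds the work on tables as required. ∎

## B Proof of Theorem 1

With an envelope, each accepted point has the $D^2$-distribution given the previous centers. The output therefore has exactly the `k-means++` distribution. Each ball misses with probability at least $\phi^k/W$, so $\mathbb E[\tau\mid c_1]\le kW/\phi^k$. Also $M=k-1$. By Lemma 2, the expected time given $c_1$ is
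$$O\big(kd\,(k+W/\phi^k+\log\omega)\big).$$
The flat envelope gives (a). The one-pass envelope gives (c), because $\mathbb EW=4\phi^1$ and $k\log(6n)=O(k^2+n)$.

For (b), let $Y$ be the average of $\frac12\|x-x'\|^2$ over $t=\lceil16a\ln\frac1\epsilon\rceil$ independent uniform pairs. Each term has mean $\sigma^2$ and lies in $[0,2a\sigma^2]$. The multiplicative Chernoff bound gives
$$\mathbb P[Y<\sigma^2/2]\le e^{-t/(16a)}\le\epsilon.$$
If $Y=0$, return any data point. Otherwise run Algorithm 1 with $u\equiv R^2:=8aY$. When $Y\ge\sigma^2/2$, this is an envelope and the output is exact. This proves the bound on the total variation distance.

For every $R>0$, equation (2) and the bound $\operatorname{diam}(\mathcal X)^2\le4a\sigma^2$ show that each ball misses with probability at least $\phi^k/(n(R^2+4a\sigma^2))$. Since $\mathbb ER^2=8a\sigma^2$, we get $\mathbb E\tau\le12ka\beta$. Lemma 2 does not require an envelope, and so it gives the stated time. ∎

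## C Proof of Theorem 2

### C.1 Proof of Lemma 3

**The procedure.** If $\mathcal B$ is empty, return any point of $S$. Otherwise put $R_\ell=2^{-\ell}r_{\max}$. A ball has *level* $\ell$ if $R_\ell/2<r\le R_\ell$. Let $L$ be the largest level that occurs.

Order $S$ by farthest-first traversal (Gonzalez, 1985). Let $S_\ell$ be the shortest nonempty prefix that has every point of $S$ within distance $R_\ell$. These sets are nested, and distinct points of $S_\ell$ are more than $R_\ell$ apart. The *anchor* of a level-$\ell$ ball is a point of $S_\ell$ nearest to its witness. The anchor is within $2R_\ell$ of the center of the ball, and within $3R_\ell$ of every point of the ball.

A *node* is a pair $(c,\ell)$ with $0\le\ell\le L$ and $c\in S_\ell$. We use the following terms.

* The node *sees* the level-$\ell$ balls whose anchors are within $6R_\ell$ of $c$.
* Its *children* are the nodes $(c',\ell+1)$ with $\|c-c'\|\le11R_\ell$. For $\ell<L$, these include $(c,\ell+1)$.
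* Its *value* $V(c,\ell)$ is the number of balls it sees plus, if $\ell<L$, the largest value of a child.
* It is *free* if $\mathrm d(c,C)>40R_\ell$ for the current solution $C$.

Values are computed once and never updated. Start with $C=\emptyset$ and perform $k$ rounds, stopping early if no node is free. In each round, take a free node of largest value. Follow children of largest value down to a node $(e,L)$, and add $e$ to $C$.

**Running time.** All distances in $S$ and the traversal take time $O(K^2d)$. Recording a nearest point of each $S_\ell$ for each point of $S$ takes a further $O(K^2+KL)$. The anchors, and the number of balls anchored at each node, then take $O(|\mathcal B|)$.

Two distinct points interact in the computation of values at level $\ell$ only if their distance lies in $(R_\ell/2,11R_\ell]$. For each pair this happens at no more than five levels, which can be computed from the distance. All values and best children are thus found in time $O(K^2+KL)$.

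Finally, $V(c,\ell)$ is nonincreasing in $\ell$. The best free node at a point $c$ is therefore the free one of least level, which is found from $\mathrm d(c,C)$ in constant time. A round takes time $O(K+L)$. Each round adds a new point, as shown next, so there are at most $K$ rounds.

**Two observations.** Call a level-$\ell$ ball *open* if its anchor is farther than $34R_\ell$ from $C$, and *closed* otherwise. Closed balls stay closed.

*(O1) Every ball seen by the path chosen in a round is open before the round and closed after it.*

A child of a free node is free, because $40R_\ell-11R_\ell\ge40R_{\ell+1}$. So all nodes of the path are free, and in particular $e\notin C$. The balls they see are open, because $40-6=34$. Each node $(c,\ell)$ of the path satisfies
$$\|c-e\|\le11(R_\ell+R_{\ell+1}+\cdots)\le22R_\ell. \tag{5}$$
The anchors of the balls it sees are thus within $28R_\ell$ of $e$. This proves (O1).

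*(O2) Suppose that a point $y$ lies in a ball of level at least $\ell$, and let $y_\ell$ be a nearest point of $S_\ell$. Then $\|y-y_\ell\|\le3R_\ell$, and $V(y_\ell,\ell)$ is at least the number of balls of level at least $\ell$ that contain $y$.*

The witness of that ball is within $2R_\ell$ of $y$, which gives the distance bound. Hence $(y_\ell,\ell)$ sees every level-$\ell$ ball that contains $y$. If $y$ also lies in a ball of larger level, then $\|y_\ell-y_{\ell+1}\|\le4.5R_\ell$, so $(y_{\ell+1},\ell+1)$ is a child of $(y_\ell,\ell)$. Downward induction on $\ell$ proves (O2).

**Charging.** For the analysis, maintain a set $Y\subseteq C^*$, initially equal to $C^*$. Let $z$ be the number of open balls that contain no point of $Y$. Its initial value $z_0$ is the right side of the inequality in the lemma. Consider a round whose starting node has value $v$. Its path sees exactly $v$ distinct balls. There are two types of round.

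*Type 1: none of these balls contains a point of $Y$.* Leave $Y$ unchanged. By (O1), $z$ decreases by at least $v$.

*Type 2: one of them does.* Let $(c,\ell)$ be the node of largest level on the path that sees such a ball, and let $y\in Y$ lie in that ball. Remove $y$ from $Y$. We claim that $z$ does not increase over the round.

Let $v'$ be the number of balls seen by the path at levels larger than $\ell$. By the choice of $\ell$ and (O1), all of them were counted in $z$ and are now closed. Any ball newly counted in $z$ contains $y$ and is still open. We have $\|y-c\|\le9R_\ell$, so (5) gives $\|y-e\|\le31R_\ell$. A ball of level $i\le\ell$ that contains $y$ therefore has its anchor within $3R_i+31R_\ell\le34R_i$ of $e$, and is closed.

So all newly counted balls have level larger than $\ell$. If there are any, then (O2) applies at level $\ell+1$, and $\|c-y_{\ell+1}\|\le10.5R_\ell$. Thus $(y_{\ell+1},\ell+1)$ is a child of $(c,\ell)$. The path follows a child of largest value, so the number of newly counted balls is at most $V(y_{\ell+1},\ell+1)\le v'$. This proves the claim.

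**Conclusion.** At the end, call a ball *bad* if $\mathrm d(x,C)>88r$. A bad ball of level $\ell$ has $\mathrm d(x,C)>44R_\ell$, and so it is open. The number of bad balls containing no point of the final set $Y$ is therefore at most $z_0$ minus the sum of the values of the type 1 rounds.

Now suppose that $y\in Y$ lies in a bad ball, and let $\ell$ be the least level of such a ball. The point $y_\ell$ is within $4R_\ell$ of that ball's center. Hence $(y_\ell,\ell)$ is free at the end, and was free in every round. In particular, all $k$ rounds took place. By (O2) and the greedy choice, the number of bad balls containing $y$ is at most the value of any round.

There were $|C^*|-|Y|$ rounds of type 2, and hence at least $|Y|$ rounds of type 1. Assign a different type 1 round to each $y\in Y$. Adding the two counts shows that at most $z_0$ balls are bad. ∎

### C.2 Analysis of Algorithm 2

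**Lemma 4.** *On any dataset, including one with $\phi^k=0$, Algorithm 2 with either envelope satisfies*
$$\mathbb E\sum_x\min\{\mathrm d(x,C)^2,\lambda^2u(x)\}\le2\lambda^2\Big(85\,\phi^k+\frac{6\,\mathbb EW}m\Big). \tag{6}$$
*Given $c_1$, its expected time after the envelope has been prepared is $O(kd(k+m+\log\omega))$.*

*Proof.* Recall that $W$ is determined by $c_1$. For the analysis, continue step 1 beyond its budget, using balls independent of those in step 2. Let $C_{2k}$ be its first $2k$ centers, with the convention of Section 2. Let $T\le\infty$ be the number of balls needed to reach $3k+1$ centers. Then $\tau=\min\{T,N\}$.

*Step 1.* The probability of a miss never increases during this step, and there are at most $3k$ misses. Therefore
$$\mathbb E[\tau p(S)\mid c_1]\le\mathbb E\Big[\sum_{i\le\tau}p(C^{(i)})\Bigm|c_1\Big]\le3k. \tag{7}$$
Either $S\supseteq C_{2k}$ or $\tau=N$. In both cases $Wp(S)\le\phi_{C_{2k}}+W\tau p(S)/N$. By (1) and (7),
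$$\mathbb E[Wp(S)]\le21\phi^k+3\,\mathbb EW/m. \tag{8}$$

Next, condition on the run up to $C_{2k}$ and put $p=p(C_{2k})$. If $p=0$, then $T=\infty$. Otherwise, each of the remaining $k+1$ centers comes from a ball that misses $C_{2k}$. So $T\ge T'$, where $T'$ is the number of trials needed for $k+1$ successes of probability $p$. We have
$$\mathbb E\frac k{T'-1}=\sum_{t>k}\frac k{t-1}\binom{t-1}kp^{k+1}(1-p)^{t-k-1}=p\sum_{t>k}\binom{t-2}{k-1}p^k(1-p)^{t-k-1}=p.$$
In both cases, the conditional expectation of $k/T$ is at most $p$. Since $1/\tau\le1/T+1/N$, the bound (1) gives
$$\mathbb E[Wk/\tau]\le21\phi^k+\mathbb EW/m. \tag{9}$$

*Steps 2 and 3.* Condition on step 1. For nonempty $C'\subseteq S$, let $Z_{C'}$ count the new balls with $\mathrm d(x,C')>\lambda r$. It is binomial with parameters $\tau$ and $p_\lambda(C')$. Since $1-1/e>1/2$,
$$\mathbb E\exp\big(\tfrac12\tau p_\lambda(C')-Z_{C'}\big)\le1.$$
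Summing over subsets and applying Jensen's inequality gives
$$\mathbb E\max_{C'}\big(\tfrac12\tau p_\lambda(C')-Z_{C'}\big)\le(3k+1)\ln2\le3k.$$

Let $C^*$ be an optimal solution. By Lemma 3, $Z_C$ is at most the number of new balls that miss $S$ plus the number that miss $C^*$. Hence, still conditionally on step 1,
$$\mathbb E\,p_\lambda(C)\le2\big(p(S)+\phi^k/W+3k/\tau\big).$$
Multiply by $\lambda^2W$ and take expectations. Then (2), (8) and (9) give (6).

*Time.* Steps 1 and 2 draw at most $2N$ balls. By (7), at most $6k$ of them are expected to miss. Lemma 2 bounds the time of these two steps, and Lemma 3 together with (4) bounds that of step 3. ∎

### C.3 Completing the proof

**Without preprocessing.** Draw independent uniform points $o,x_1,\dots,x_{N+1}$. Put
$$R=2\max_i\|x_i-o\|,\qquad\mathcal X'=\{x\in\mathcal X:\|x-o\|\le R/2\}.$$
If $R=0$, return $\{o\}$. Otherwise run Algorithm 2 on $\mathcal X'$ with the flat envelope $R^2$. To sample from $\mathcal X'$, sample from $\mathcal X$ and discard points outside $\mathcal X'$.

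Let $\nu=|\mathcal X'|/n$. Given $o$, it is the largest of $N+1$ independent values of the distribution function of $\|x-o\|$. Thus $\mathbb P[\nu\le t]\le t^{N+1}$, and $\mathbb E[1/\nu]\le(N+1)/N\le2$. The at most $2N+1$ samples from $\mathcal X'$ therefore take expected time $O(Nd)$. By Lemma 4, the total is $O(kd(k+m))$.

For the cost, let $x$ be one more independent uniform point of $\mathcal X$. Let $U$ be the largest squared distance to $\mu$ among $o,x_1,\dots,x_{N+1},x$. Then $\mathbb EU=\alpha_{N+3}\sigma^2$ and $R^2\le16U$.

Since $\emptyset\ne C\subseteq\mathcal X'$, the sum in (6), taken over $\mathcal X'$, is the full cost of $C$ on $\mathcal X'$. The optimal cost of $\mathcal X'$ is at most $\phi^k$, and $W\le nR^2$. Hence
$$\mathbb E\sum_{y\in\mathcal X'}\mathrm d(y,C)^2\le170\lambda^2\phi^k+192\lambda^2\alpha_{N+3}\,\phi^1/m.$$

If $x\notin\mathcal X'$, then $\mathrm d(x,C)\le2\|x-o\|$, and so $\mathrm d(x,C)^2\le16U$. This happens only if $x$ is strictly the farthest from $o$ among $x_1,\dots,x_{N+1},x$. These $N+2$ points are exchangeable and $U$ is symmetric in them. Therefore
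$$\mathbb E\sum_{y\in\mathcal X\setminus\mathcal X'}\mathrm d(y,C)^2\le\frac{16n\,\mathbb EU}{N+2}\le16\,\alpha_{N+3}\,\phi^1/m.$$
Finally, $\alpha_s$ is nondecreasing and subadditive in $s$, and $N\ge2$. So $\alpha_{N+3}\le3\alpha_N$, and the first claim holds with $A=5\cdot10^6$.

**With preprocessing.** Run Algorithm 2 on $\mathcal X$ with the one-pass envelope. Return its output $C$ if $\mathrm d(\mu,C)\le3\sigma$, and return $\{\mu\}$ otherwise. Let $\Psi$ denote the sum in (6).

In the first case, $\mathrm d(x,C)^2\le2\|x-\mu\|^2+18\sigma^2\le\lambda^2u(x)$ for all $x$, so $\phi_C=\Psi$. In the second case, Markov's inequality shows that at least $3n/4$ points lie within $2\sigma$ of $\mu$. Each contributes at least $\sigma^2$ to $\Psi$, so $\phi_{\{\mu\}}=n\sigma^2\le\frac43\Psi$.

The cost bound now follows from (6) and $\mathbb EW=4\phi^1$. The time bound follows from Lemma 4 and $k\log\omega=O(k^2+n)$. ∎

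### C.4 Proof of Corollary 1

It suffices to choose $m$ so that $\alpha_{mk}\beta/m=O(1)$. For (i), take $m=\lceil ab\rceil$.

For (ii), let $\mu_F$ be the mean of $F$. Exponential tails mean that $\mathbb P_F[\|x-\mu_F\|>v]\le ce^{-tv}$ for some $c,t>0$ and all $v\ge0$. By the strong law of large numbers, almost surely the following hold for all large $n$: the variance $\sigma^2$ is at least half that of $F$, we have $\|\mu-\mu_F\|\le1$, and
$$\frac1n\sum_{x\in\mathcal X}e^{t\|x-\mu_F\|/2}\le B$$
for a constant $B$ depending on $F$. For $s$ uniform points of such a dataset, Markov's inequality and a union bound give
$$\mathbb P\big[\max_i\|x_i-\mu_F\|>v\big]\le sBe^{-tv/2}.$$
Integrating yields $\alpha_s=O(\log^2(2s))$ for all $s$ simultaneously. Take $m=\lceil k\log^2k\rceil$.

For (iii), Jensen's inequality gives
$$\alpha_s\sigma^2\le\Big(\mathbb E\sum_{i\le s}\|x_i-\mu\|^q\Big)^{2/q}\le\kappa s^{2/q}\sigma^2.$$
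Take $m=\lceil(\kappa b)^{q/(q-2)}k^{2/(q-2)}\rceil$. ∎

## D Proof of Theorem 3

**Sparse directions.** Set the first coordinate aside and form $s$ disjoint blocks of $D$ other coordinates. Let $\mathcal V$ be the set of unit vectors that have one entry $s^{-1/2}$ in each block and are zero elsewhere.

Two such vectors are within distance $1$ only if they agree in at least $s/2$ blocks. The fraction of $\mathcal V$ within distance $1$ of a given member is thus at most $2^sD^{-s/2}\le1/(4k)$. This has two consequences. Every ball of radius $1/2$ in $\mathbb R^d$ contains at most a $1/(4k)$ fraction of $\mathcal V$. Also, we can greedily choose $f_1,\dots,f_{2k}\in\mathcal V$ at pairwise distances greater than $1$.

**The dataset.** Put $q=k-2$ and $w=\lceil9\rho n/(qab)\rceil$. The hypotheses give
$$w\le\frac{10\rho n}{qab},\qquad qwa\le\frac n2,\qquad qw\le\frac n4.$$
Draw $v_1,\dots,v_q$ independently and uniformly from $\mathcal V$. With $e_1$ the first basis vector, the rows of $\mathcal X$ are the following, in uniformly random order:

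* $n/(4k)$ copies of $e_1+f_i/\sqrt b$ for each $i\le2k$;
* $w$ copies of $\sqrt a\,v_j$ for each $j\le q$, called *group $j$*;
* $n/2-qw$ copies of the origin.

The first coordinate alone gives $\sigma^2\ge1/4$. All rows have norm at most $\sqrt a$, so $\alpha\le16a$. Placing a single center at the origin shows that $\phi^1\le3n/2$.

The centers $0,e_1,\sqrt a\,v_1,\dots,\sqrt a\,v_q$ show that $\phi^k\le n/(2b)$. Conversely, any center is within $1/(2\sqrt b)$ of at most one of the $2k$ points $e_1+f_i/\sqrt b$. Hence
$$\phi^k\ge k\cdot\frac n{4k}\cdot\frac1{4b}=\frac n{16b},$$
and $\beta\le24b$. Every outcome therefore belongs to the class in the theorem.

**A group is often overlooked.** Put $Q=nD/(16w)$. Suppose that the algorithm reads at most $Q/4$ entries in expectation on every dataset of the class.

Fix $j$, and let $\mathcal X^{(j)}$ be $\mathcal X$ with the rows of group $j$ replaced by zero. Run the algorithm on both inputs with the same random choices. Abort the run on $\mathcal X^{(j)}$ if it tries to read more than $Q$ entries. Let $C^{(j)}$ be its output if it halts with at most $k$ centers, and let $C^{(j)}=\emptyset$ otherwise.

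Condition on $\mathcal X^{(j)}$ and on the random choices. This fixes the second run. The vector $v_j$ is still uniform on $\mathcal V$. Independently of it, group $j$ is a uniform $w$-subset of the zero rows, of which there are at least $n/4$. Each of the following events therefore has unconditional probability at most $1/4$.

1. The run on $\mathcal X$ reads more than $Q$ entries. This follows from Markov's inequality.
2. The run on $\mathcal X^{(j)}$ reads an entry where the two inputs differ. Each entry differs with conditional probability at most $4w/(nD)$, and at most $Q$ entries are read.
3. The point $\sqrt a\,v_j$ is within $\sqrt a/2$ of $C^{(j)}$. Each center accounts for conditional probability at most $1/(4k)$.

If none of them occurs, the two runs coincide, and group $j$ contributes at least $wa/4$ to the cost. Summing over $j$ gives
$$\mathbb E\phi_C\ge\frac{qwa}{16}\ge\frac{9\rho n}{16b}>\rho\,\frac n{2b}.$$
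This contradicts the approximation guarantee, since $\phi^k\le n/(2b)$ for every outcome. On some dataset of the class, the expected number of entries read thus exceeds
$$\frac Q4=\frac{nD}{64w}\ge\frac{(k-2)\,abD}{640\rho}.\qquad∎$$
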